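# Pointwise estimation of a locally smooth function from its Exponential Radon Transform with little or no noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a compactly supported planar function at an interior point from $n$ values of its Exponential Radon Transform, with known constant attenuation and Gaussian noise of level $0\le\sigma\le1$. The function has Hölder smoothness $\beta>0$ near the point and $\alpha\le\beta$ elsewhere, where $\alpha=0$ means bounded. For independent uniform lines, the minimax root mean squared error has exact order
$$(\sigma^2/n)^{\beta/(2\beta+3)}+n^{-\beta(2\alpha+3)/(4\beta+8)}.$$
The second term comes from distant roughness and is present for exact data. We find the exact order of the logarithmic price of adaptation to $\beta$ in a compact range, the other parameters being known. This price must be paid even when $\sigma=0$. For zero attenuation and noise no smaller than an arbitrary fixed power of $1/n$, we also determine, up to factors $n^{o(1)}$, the rates for the best fixed lines and for the best randomized or sequential lines. Both still depend on $\alpha$.

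## 1. Introduction

In Single Photon Emission Computed Tomography (SPECT), the distribution $f$ of a tracer is inferred from the radiation leaving the body along finitely many lines. When the attenuation is constant, each measurement can be converted into a value of the exponential Radon transform (ERT)
$$T_\mu f(\theta,s)=\int_{\mathbb R}e^{\mu t}f(s\theta+t\theta^\perp)\,dt .\tag{1}$$
Often one wants the activity at a point $x_0$ of a homogeneous organ, although every line through that organ also crosses tissue with fine structure. We ask how much this distant structure costs.

The ERT was inverted by Tretiak and Metz [18]. Minimax rates were obtained for the Radon transform $T_0$ in [7, 9] and for the ERT in [1]. Cavalier [6] applied Lepski's method [12] to local adaptation in tomography; see [4] for recent work. Abhishek and Arya [2] treated the ERT and showed that adaptation costs a logarithmic factor. They also remarked that, for bounded functions, smoothness near $x_0$ suffices for their rate. In these works the noise level is fixed. Letting it tend to zero does not improve the rate of the kernel estimator of [2], because the randomness of the lines alone gives it a variance of the same order.

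For discrete data, worst-case $L^2$ errors over Sobolev classes are classical [14, Chapter IV]. Katsevich [8] and Stefanov [17] analyse the artifacts that distant edges produce in filtered backprojection. Such results do not say whether another method could avoid the artifacts. To our knowledge, the pointwise minimax rate for exact or nearly exact data was not known, even for an ordinary Hölder ball.

Let $f$ have smoothness $\beta$ near $x_0$ and $\alpha\le\beta$ globally. We show that the minimax error is the sum of the following two terms.

| Lines | Noise term | Roughness term |
|---|---|---|
| Independent and uniform | $(\sigma^2/n)^{\beta/(2\beta+3)}$ | $n^{-\beta(2\alpha+3)/(4\beta+8)}$ |
| Best fixed choice | $(\sigma^2/n)^{\beta/(2\beta+2)}$ | $n^{-\alpha\beta/(\beta+1)}$ |
| Best randomized or sequential choice | $(\sigma^2/n)^{\beta/(2\beta+2)}$ | $n^{-\beta(2\alpha+2)/(2\beta+3)}$ |

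The first row holds up to constants, for every $\mu$ and all $0\le\sigma\le1$. The other two hold up to $n^{o(1)}$, for $\mu=0$ and $n^{-A}\le\sigma\le1$, with $A$ arbitrary. Thus at low noise no estimator, and for $\mu=0$ no choice of lines, makes the accuracy depend on local smoothness alone.

The reason is that a distant texture whose grains point at $x_0$ imitates noise on the lines passing near $x_0$. The imitation is good enough to force a logarithmic price of adaptation even for exact data. The main work is to reproduce the sampled integrals of a bump at $x_0$ exactly by a small change of the texture, including on clusters of nearly coincident lines. The upper bounds adapt ideas from Monte Carlo integration [3, 10, 11, 19] and from multiscale local tomography [15].

Section 2 describes the model. Section 3 treats uniform lines, and Section 4 treats chosen lines. The appendix proves the two interpolation lemmas behind the lower bounds.

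## 2. Problem set-up and definitions

Let $B_1$ be the unit disc and $Z=\mathrm S^1\times[-1,1]$, with the probability measure $dz=d\theta\,ds/4\pi$. We identify $\theta$ with its polar angle, and $\theta^\perp$ is its rotation by $\pi/2$. We observe
$$Y_i=T_\mu f(z_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,\tag{2}$$
where the $\epsilon_i$ are independent standard Gaussian variables. The level $\sigma\in[0,1]$ is known and may depend on $n$. Until Section 4, the lines $z_i=(\theta_i,s_i)$ are independent, uniform on $Z$, and independent of the noise.

Fix $L>0$, a point $x_0$, and $r_0>0$ with $|x_0|+r_0<1$. For $a>0$, the $C^a$ norm controls the derivatives of order less than $a$, and the Hölder constants, with exponent $a-\lceil a\rceil+1$, of those of order $\lceil a\rceil-1$. The $C^0$ norm is the supremum norm, with no continuity required.

**Definition 1.** For $0\le\alpha\le\beta$ and $\beta>0$, the class $\mathcal F(\alpha,\beta)$ consists of the Borel functions vanishing outside $B_1$ such that
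$$\|f\|_{C^\alpha(\mathbb R^2)}\le L,\qquad \|f\|_{C^\beta(B(x_0,r_0))}\le L.$$

**Definition 2.** The maximum risk of an estimator $\hat f$ of $f(x_0)$ is
$$\mathcal R_\beta(\hat f)=\sup_{f\in\mathcal F(\alpha,\beta)}\big(E_f(\hat f-f(x_0))^2\big)^{1/2}.$$

For $\Gamma>0$ put
$$\delta_n(\Gamma)=\max\Big\{(\Gamma\sigma^2/n)^{\frac1{2\beta+3}},\ (\Gamma n^{-\alpha-3/2})^{\frac1{2\beta+4}}\Big\}.\tag{3}$$
The minimax and adaptive rates will be
$$\phi_{n,\beta}=\delta_n(1)^\beta,\qquad \psi_{n,\beta}=\delta_n(\log n)^\beta .$$

Throughout, $k=\lceil\alpha\rceil+3$ and $n$ is sufficiently large. Constants $c,C>0$ may depend on $\alpha,\beta,L,\mu,x_0,r_0$, but not on $n$, $\sigma$ or $f$.

## 3. Minimax and adaptive strategies

Fix an even $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. For $0<\delta\le1$ we use a smoothed Tretiak–Metz filter:
$$K_\delta(s)=\frac1{4\pi^2}\int_{|\mu|}^\infty\tau\,\chi\big(\delta\sqrt{\tau^2-\mu^2}\big)\cos(s\tau)\,d\tau,\qquad U_\delta(\theta,s)=4\pi e^{-\mu x_0\cdot\theta^\perp}K_\delta(s-x_0\cdot\theta).$$
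Then $\|U_\delta\|_\infty\le C\delta^{-2}$ and, by Plancherel's theorem, $\|U_\delta\|_2^2\le C\delta^{-3}$. The identity
$$\int_{\mathrm S^1}e^{\mu x\cdot\theta^\perp}\cos(\tau x\cdot\theta)\,d\theta=2\pi J_0\big(|x|\sqrt{\tau^2-\mu^2}\big)$$
gives
$$f_\delta:=\int_ZU_\delta\,T_\mu f\,dz=(\mathcal K_\delta*f)(x_0),\qquad \widehat{\mathcal K_\delta}(\xi)=\chi(\delta|\xi|).$$
The Schwartz kernel $\mathcal K_\delta$ reproduces polynomials. Also, $f$ differs from its Taylor polynomial at $x_0$ by at most $C|x-x_0|^\beta$ on the whole plane. Hence
$$|f_\delta-f(x_0)|\le C\delta^\beta.\tag{4}$$

We first approximate $g=T_\mu f$ by a multilevel scheme of the kind used in [10], and then average only the residual.

Divide $Z$ dyadically into $4^j$ congruent rectangles, called cells of level $j$. Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree at most $k$ on each cell. Its kernel is bounded by $C4^j$ and vanishes unless both arguments lie in the same cell.

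Choose $j_0$ with $4^{j_0}\asymp n^{2/3}$, and call the cells of level $j_0$ blocks. Let $J$ be the largest integer with $4^J\le n/8$. Using only the block labels of the lines, select disjoint batches $I_{j_0},\dots,I_{J+1}$, where $I_j$ has $n_j=2^{J+j}$ observations divided equally among the blocks. This requires at most half the expected count in each block, so it is possible except with probability $n\exp(-cn^{1/3})$. In the exceptional case, which is negligible below, we use the estimator $0$. Otherwise we condition on the labels. The lines are then independent and uniform in their blocks.

Starting from $\hat g_{j_0-1}=0$, define for $j_0\le j\le J$
$$\hat g_j(z)=\hat g_{j-1}(z)+\frac1{n_j}\sum_{i\in I_j}\Pi_j(z,z_i)\big(Y_i-\hat g_{j-1}(z_i)\big).$$
Our estimator is
$$\bar f_\delta=\int_ZU_\delta\,\hat g_J\,dz+\frac1{n_{J+1}}\sum_{i\in I_{J+1}}U_\delta(z_i)\big(Y_i-\hat g_J(z_i)\big).\tag{5}$$
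It is linear in the data and has mean $f_\delta$. Put
$$v(\delta)=\sigma n^{-1/2}\delta^{-3/2}+n^{-(2\alpha+3)/4}\delta^{-2}.$$
By (3),
$$\delta^\beta\le\sqrt\Gamma\,v(\delta)\le2\delta^\beta\qquad\text{at }\delta=\delta_n(\Gamma).\tag{6}$$

**Theorem 1.** *For uniform lines, any $\mu$ and $0\le\sigma\le1$, we have $\operatorname{Var}_f\bar f_\delta\le Cv^2(\delta)$ on $\mathcal F(\alpha,\beta)$. In particular, $\mathcal R_\beta(\bar f_{\delta_n(1)})\le C\phi_{n,\beta}$.*

*Proof.* We first show that
$$\|g-\Pi_jg\|_\infty\le C2^{-j\alpha},\qquad \|g-\Pi_jg\|_2\le C2^{-j(\alpha+1/2)}.\tag{7}$$
The first bound holds because $\|g\|_{C^\alpha}\le C$ by (1).

For functions supported in a fixed disc and $a\ge0$, the Radon transform maps $H^a$ boundedly into $H^{a+1/2}(\mathrm S^1\times\mathbb R)$, with derivatives in both variables [14, Section II.5]. The same follows for $T_\mu$ on expanding the smooth weight $e^{\mu x\cdot\theta^\perp}$ in its Fourier series in $\theta$. By mollification with a compactly supported kernel of high order, write $f=f'+f''$ with
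$$\|f'\|_{H^k}\le C2^{j(k-\alpha)},\qquad \|f''\|_2\le C2^{-j\alpha}.$$
The second bound in (7) follows by applying $\|G-\Pi_jG\|_2\le C2^{-ja}\|G\|_{H^a}$ to $T_\mu f'$ with $a=k+1/2$, and to $T_\mu f''$ with $a=1/2$.

Let $\Delta_j=g-\hat g_j$. Since $\Pi_j\hat g_{j-1}=\hat g_{j-1}$, we have $\Delta_j=g-\Pi_jg-S_j$. Given the earlier batches, $S_j(z)$ is a sum of independent centred variables. For $p\ge2$ put $e_j=\sup_z(E|\Delta_j(z)|^p)^{1/p}$. The inequalities of Rosenthal and Jensen give
$$E|S_j(z)|^p\le C_p\big[(4^j/n_j)^{p/2}+(4^j/n_j)^{p-1}\big](e_{j-1}+\sigma)^p.$$
As $4^j/n_j=2^{j-J}\le1$,
$$e_j\le\|g-\Pi_jg\|_\infty+C_p2^{(j-J)/2}(e_{j-1}+\sigma).$$
The product of the last $l$ multipliers is $C_p^l2^{-l(l-1)/4}$, which decays faster than any geometric sequence. Moreover $J-j_0\asymp\log n$. Iteration therefore yields
$$e_J\le C_p(n^{-\alpha/2}+\sigma),\qquad\text{and}\quad e_J\le C_p\sigma\ \text{ if }f=0.\tag{8}$$

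When $\sigma=0$, a variance computation and (7) give
$$E\|\Delta_j\|_2^2\le C2^{-j(2\alpha+1)}+C2^{j-J}E\|\Delta_{j-1}\|_2^2 .$$
In the same way, this implies $E\|\Delta_J\|_2^2\le Cn^{-\alpha-1/2}$.

By linearity, the general residual is the sum of the residuals for $f=0$ and for $\sigma=0$. Consequently
$$\operatorname{Var}\bar f_\delta\le\frac Cn\int_ZU_\delta^2\,(E\Delta_J^2+\sigma^2)\,dz\le\frac Cn\big(\sigma^2\delta^{-3}+n^{-\alpha-1/2}\delta^{-4}\big).$$
Now use (4) and (6). ∎

We select the bandwidth by Lepski's rule [12]. Put $\tau(\delta)=C_*v(\delta)\sqrt{\log n}$. Let $\bar\delta$ be the largest dyadic number in $[n^{-1/2},1]$ such that $|\bar f_{\bar\delta}-\bar f_{\delta'}|\le4\tau(\delta')$ for all smaller dyadic $\delta'$ in that interval. Let $f^*$ be $\bar f_{\bar\delta}$ truncated to $[-L,L]$.

**Theorem 2.** *Fix $\alpha$ and $0<\beta_-<\beta_+$ with $\alpha\le\beta_-$. For uniform lines, any $\mu$, $0\le\sigma\le1$ and $C_*$ large enough,*
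$$\mathcal R_\beta(f^*)\le C\psi_{n,\beta}\qquad\text{for all }\beta\in[\beta_-,\beta_+].$$

*Proof.* The construction treats the blocks separately, so $\bar f_\delta-f_\delta=\sum_QX_Q$ is a sum of independent centred block contributions. Each block contains $O(n^{1/3})$ lines of the last batch. By (8) and Rosenthal's inequality, for $\delta\ge n^{-1/2}$,
$$(E|X_Q|^p)^{1/p}\le C_pn^{-5/6}\delta^{-2}(n^{-\alpha/2}+\sigma)\le C_pn^{-1/12}v(\delta).$$
The Fuk–Nagaev inequality [13] states that
$$P\Big(\Big|\sum X_Q\Big|>t\Big)\le C_pt^{-p}\sum E|X_Q|^p+2\exp\Big(-c_pt^2\Big/\sum EX_Q^2\Big).$$
Choose first $p$ and then $C_*$ large. With probability at least $1-n^{-\beta_+-1}$, we then have $|\bar f_\delta-f_\delta|\le\tau(\delta)$ on the whole grid. The complementary event is negligible because of the truncation.

Let $\delta_*$ be the largest grid point not exceeding $\delta_n(\log n)$. By (4) and (6), the bias is at most $\tau(\delta)$ for every $\delta\le\delta_*$, provided $C_*$ is large. On the good event it follows that $\bar\delta\ge\delta_*$, and hence
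$$|f^*-f(x_0)|\le6\tau(\delta_*)\le C\psi_{n,\beta}.\qquad∎$$

The next theorem shows that neither rate can be improved.

**Theorem 3.** *Consider uniform lines, any $\mu$ and $0\le\sigma\le1$.*

*(a) Every estimator satisfies $\mathcal R_\beta(\hat f)\ge c\phi_{n,\beta}$.*

*(b) Let $\beta'>\beta$ and $\varepsilon>0$. If $\mathcal R_{\beta'}(\hat f)\le n^{-\varepsilon}\psi_{n,\beta}$, then $\mathcal R_\beta(\hat f)\ge c_\varepsilon\psi_{n,\beta}$.*

Any estimator with $\mathcal R_{\beta'}(\hat f)\le C\psi_{n,\beta'}$ meets the condition in (b) for some $\varepsilon$. So no estimator attains the minimax rate for two values of $\beta$, even from exact data.

*Proof.* Move the origin to $x_0$. This multiplies the transform by a known factor bounded above and below, and the lines still have bounded density in $(\theta,s)$.

Let $\Gamma$ be either a positive constant or $c_1\log n$ with $0<c_1\le1$. Put
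$$\delta=\delta_n(\Gamma),\qquad h=2\pi/\lceil\sqrt n\rceil .$$
Then $\delta\to0$, and $\delta\ge n^{1/(4\beta+9)}h$ because $\alpha\le\beta$.

Let $f_1(x)=\delta^\beta b(x/\delta)$, where $b\in C_c^\infty(B_1)$ and $b(0)>0$. We take $b$ so small that the $C^\alpha$ and $C^\beta$ norms of $f_1$ are at most $L/2$. The transform $T_\mu f_1$ vanishes for $|s|>\delta$, and its derivatives of order $l$ are $O(\delta^{\beta+1-l})$.

We will construct a random function $W$, independent of the lines and the noise, with $\|W\|_{C^\alpha}\le L/2$ and support in $\{r_0<|x|<1-|x_0|\}$. The laws $P_0,P_1$ of the data under $f=W$ and $f=W+f_1$ will satisfy
$$P_1(\mathcal E)\le\big(e^{C\Gamma}P_0(\mathcal E)\big)^{1/2}+\tfrac1{10}\quad\text{for every event }\mathcal E,\tag{9}$$
with $C$ independent of $\Gamma$.

This suffices, by the usual argument [5, 12]. Take $\mathcal E=\{|\hat f|\ge f_1(0)/2\}$. For (a), choose $\Gamma$ with $e^{C\Gamma}\le2$. Then either $P_0(\mathcal E)\ge1/8$ or $P_1(\mathcal E^c)\ge2/5$. For (b), note that $W\in\mathcal F(\alpha,\beta')$, so Markov's inequality gives $P_0(\mathcal E)=O(n^{-2\varepsilon})$ when $\Gamma=c_1\log n$. If $Cc_1\le\varepsilon$, then $P_1(\mathcal E^c)\ge1/2$.

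**Case 1: the first term in (3) is the larger.** Take $W=0$. Here $(T_\mu f_1/\sigma)^2\le C\Gamma/(n\delta)\le1$, so
$$E_0(dP_1/dP_0)^2=\Big(\int e^{(T_\mu f_1/\sigma)^2}dz\Big)^n\le e^{C\Gamma}.$$
The Cauchy–Schwarz inequality gives (9).

**Case 2: $\delta^{2\beta+4}=\Gamma n^{-\alpha-3/2}$.** Fix $r_0<r_1<r_2<r_3<1-|x_0|$, and let $\mathcal A=\{r_1\le|x|\le r_3\}$. In polar coordinates $(r,\vartheta)$ put
$$X=\Big(\frac\vartheta h,\frac{\delta\log r}h\Big),\qquad D_1=h\partial_\vartheta,\qquad D_2=\frac h\delta\,r\partial_r,\qquad |F|_*=\sum_{i+j\le k}|D_1^iD_2^jF|.$$
Thus $D_1,D_2$ are the coordinate derivatives in $X$, which ranges over a cylinder of integer circumference.

Choose $\chi_0\in C_c^\infty((-1,1)^2)$ with $\sum_{Q\in\mathbb Z^2}\chi_0^2(X-Q)=1$. Let $(e_\nu)_{\nu\in\mathbb Z^2}$ be the real trigonometric basis of $(-1,1)^2$. Define
$$W_\xi=c_0h^\alpha\sum_{Q,\nu}(1+|\nu|)^{-k}\,\xi_{Q\nu}\,(\chi_0e_\nu)(X-Q),\tag{10}$$
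where $Q$ runs over the lattice points of the cylinder whose squares meet $\mathcal A$. If all $|\xi_{Q\nu}|\le1$, then $\|\nabla^lW_\xi\|_\infty\le Cc_0h^{\alpha-l}$ for $l\le\lceil\alpha\rceil$. For small $c_0$, the function $W_\xi$ therefore has the required norm. It has the required support because $h/\delta\to0$.

Every smooth $F$ supported in $\mathcal A$ equals $W_\eta$ for some $\eta$. Indeed, expand each $\chi_0(X-Q)F$ in its Fourier series. Parseval's identity and $dX=\delta h^{-2}r^{-2}dx$ give
$$\|\eta\|_2^2\le C\delta h^{-2\alpha-2}\int|F|_*^2\,dx,\qquad \|\eta\|_\infty\le Ch^{-\alpha}\sup|F|_* .\tag{11}$$
The following lemma is proved in the appendix.

**Lemma 1.** *With probability at least $0.95$, the lines admit a smooth $F$ supported in $\mathcal A$ such that $T_\mu F(z_i)=T_\mu f_1(z_i)$ for every $i$, and*
$$\int|F|_*^2\,dx\le C\delta^{2\beta+3}/h,\qquad \sup|F|_*\le Cn^{1/8}\delta^{\beta+2}/h.$$

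Fix such lines. By (11), $W_\xi+f_1$ produces exactly the same data as $W_{\xi+\eta}$, where $\eta$ does not depend on $\xi$ and
$$\|\eta\|_2^2\le C\Gamma,\qquad\|\eta\|_\infty\le Cn^{-1/8}\sqrt\Gamma.$$

Let $W=W_\xi$, with independent coefficients of density $p_0(x)=\frac{15}{16}(1-x^2)_+^2$. We compare this product law with its translate, in the spirit of [16]. For $|a|\le1/2$, both $p_0$ and $p_0(\cdot-a)$ give mass $O(|a|^3)$ to $\{|x|>1-|a|\}$. On the complement, $|p_0(x-a)-p_0(x)|^2\le Ca^2p_0(x)$. Hence
$$\int_{|x|\le1-|a|}\frac{p_0(x-a)^2}{p_0(x)}\,dx\le1+Ca^2.$$
Discard these exceptional sets in every coordinate and apply the Cauchy–Schwarz inequality. This gives
$$P(\xi+\eta\in B)\le\big(e^{C\|\eta\|_2^2}P(\xi\in B)\big)^{1/2}+C\|\eta\|_\infty\|\eta\|_2^2$$
for cylinder sets $B$, and by approximation for all measurable sets. The last term tends to zero. Averaging over the noise and the lines, with Jensen's inequality, proves (9). ∎

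**Remark 1.** Theorems 1–3 remain true if the local $C^\beta$ norm is replaced by the local Sobolev norm $H^{\beta+1}$. Bound (4) then follows from a cutoff and the Cauchy–Schwarz inequality in frequency, and $f_1$ is bounded in $H^{\beta+1}$. For $\alpha=0$ and fixed $\sigma>0$ we recover the rate of [2]. For $\alpha=0$, the roughness term dominates the minimax rate when $\sigma^2\le n^{-(2\beta+1)/(4\beta+8)}$.

## 4. Choice of the lines

We now allow arbitrary lines in (2). A *fixed design* is a deterministic list of lines. In a *sequential design*, each line may depend on the earlier observations and on independent randomization. Let $\mathcal R^{\rm fix}$ and $\mathcal R^{\rm seq}$ be the infima of $\mathcal R_\beta$ over estimators and designs of the respective type.

**Theorem 4.** *Let $\mu=0$, fix $A>0$, and suppose $n^{-A}\le\sigma\le1$. Then*
$$\mathcal R^{\rm fix}=n^{o(1)}\Big[(\sigma^2/n)^{\frac\beta{2\beta+2}}+n^{-\frac{\alpha\beta}{\beta+1}}\Big],\qquad \mathcal R^{\rm seq}=n^{o(1)}\Big[(\sigma^2/n)^{\frac\beta{2\beta+2}}+n^{-\frac{\beta(2\alpha+2)}{2\beta+3}}\Big].$$
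*The upper bounds hold for all $0\le\sigma\le1$. The second is attained by a randomized design that does not use the observations.*

*Proof.* Keep the origin at $x_0$. Fix a small $\varepsilon>0$, on which constants may now depend, and put $\Lambda=n^\varepsilon$. Exponents written $O(1)$ depend only on $\alpha$ and $\beta$. It suffices to prove the bounds up to $\Lambda^{O(1)}$.

**Upper bounds.** Let $h=\Lambda^3/n$, and let $\delta\in[h,1]$ be dyadic. Write $K_\delta=\sum_u\kappa_u$ over dyadic $u\in[\delta,1]$, where $\kappa_1=K_1$ and $\kappa_u=K_u-K_{2u}$ otherwise. Each $\kappa_u$ has spectrum in $[-2/u,2/u]$. For $u<1$ it equals $u^{-2}\kappa(s/u)$ with a fixed Schwartz function $\kappa$.

We compute $\iint T_0f\,\kappa_u\,ds\,d\theta$ with $p=\lceil\Lambda/u\rceil$ equispaced directions. In each direction we use the trapezoidal rule with a step $h'\in[h/2,h]$, keeping only the nodes with $|s|\le2\Lambda u$. In total this uses $O(\Lambda^2h^{-1}\log n)\le n$ lines.

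The inner integral equals $\int f(x)\kappa_u(x\cdot\theta)\,dx$, whose $l$th derivative in $\theta$ is $O(u^{-2-l})$. So the angular discretization causes an error $O(u^{-2}\Lambda^{-l})$ for every $l$, and so does the omission of nodes. Both are negligible. The noise contributes variance at most $C\sigma^2hp^{-1}u^{-3}\le C\sigma^2hu^{-2}$.

For a fixed design, take $h'=h$. Each projection $g=T_0f(\theta,\cdot)$ is uniformly within $Ch^\alpha$ of a Schwartz function $g_1$ with spectrum in $[-\pi/h,\pi/h]$. The rule is exact for $g_1\kappa_u$, so its error for $g\kappa_u$ is at most $Ch^\alpha/u$. Summing over $u$ bounds the risk by
$$C\big(\delta^\beta+h^\alpha\delta^{-1}+\sigma h^{1/2}\delta^{-1}\big).$$

For a randomized design, rotate the directions by a uniform angle. Independently in each direction, draw $1/h'$ uniformly from $[1/h,2/h]$ and shift the nodes uniformly, as in [19]. The rule is then unbiased. By Parseval's identity its variance is
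$$E\sum_{l\ne0}\big|\widehat{g\kappa_u}(2\pi l/h')\big|^2\le Ch\int_{|\tau|\ge2\pi/h}|\widehat{g\kappa_u}|^2d\tau\le Chu^{-4}\int_{|\tau|\ge\pi/h}|\hat g|^2d\tau.$$
Since $\hat g(\tau)=\hat f(\tau\theta)$, the average over $\theta$ of the last integral is at most
$$Ch\int_{|\xi|\ge\pi/h}|\hat f|^2d\xi\le Ch^{2\alpha+1}.$$
The $p$ directions have conditionally independent errors, so the variance at scale $u$ is at most $Ch^{2\alpha+2}u^{-3}$. The risk is therefore at most
$$C\big(\delta^\beta+h^{\alpha+1}\delta^{-3/2}+\sigma h^{1/2}\delta^{-1}\big).$$
Optimizing $\delta$ proves both upper bounds. The optimal values exceed $h$ because $\alpha\le\beta$.

**Lower bounds.** For any design, the Kullback–Leibler divergence between the data from $\delta^\beta b(x/\delta)$ and from $0$ is at most $Cn\delta^{2\beta+2}/\sigma^2$. This gives the noise term.

For the roughness terms, work first in a plane with coordinates $(t,y)$. Put
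$$\Psi(t,y)=b(t/r_0,y/r_0)\cos(\Lambda y),\qquad \mathcal B=I\times[-4,4],$$
where $I$ is a nondegenerate compact interval in $(r_1,r_2)$. Call a line *flat* if its slope lies in $[-1,1]$. The next lemma is also proved in the appendix.

**Lemma 2.** *Given an integer $N>3$ and a family of lines of which $m\le n$ are flat, there is a smooth $F$ supported in $\mathcal B$ such that $|T_0F-T_0\Psi|\le C_N\Lambda^{3-N}$ on all these lines, and*
$$\|\nabla^lF\|_\infty\le C_{N,l}\,\Lambda^{2l+4}(m+1)^l\qquad(l\ge0).$$

Let $\delta\to0$ with $n\delta\ge1$. Choose $J\asymp1/\delta$ directions $\theta_j$ in a quarter circle, spaced by a large constant multiple of $\delta$. Transfer $\Psi$ and $\mathcal B$ by the maps $(t,y)\mapsto t\theta_j+\delta y\theta_j^\perp$, which do not increase lengths. We obtain functions $\Psi_j$ and disjoint boxes in $\mathcal A$.

A line is flat in at most one of these frames. Given any $n$ lines, at least half the frames therefore have at most $Cn\delta$ flat lines. Apply Lemma 2 in those frames, call the transferred functions $F_j$, and let $V=\sum(\Psi_j-F_j)$, summed over the same frames. For $N$ large,
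$$V(0)\ge cJ,\qquad \sigma^{-2}\sum_{i}T_0V(z_i)^2\le1/n.\tag{12}$$
Moreover, if $|\cdot|_*$ is now defined with $h=2\pi/n$,
$$\Big\|\sum\Psi_j\Big\|_{C^\beta}\le\Lambda^{O(1)}\delta^{-\beta-1},\qquad \Big\|\sum F_j\Big\|_{C^\alpha}\le\Lambda^{O(1)}n^\alpha,\qquad \Big|\sum F_j\Big|_*\le\Lambda^{O(1)}.\tag{13}$$
For the last bound, note that in each frame $D_1$ and $D_2$ are $h/\delta$ times vector fields with uniformly smooth coefficients.

For a fixed design, take $\delta=\Lambda^{-1}n^{-\alpha/(\beta+1)}$. By (13), the function $\Lambda^{-C'}\delta^{\beta+1}V$ belongs to $\mathcal F(\alpha,\beta)$ for a suitable $C'=O(1)$. By (12), its data are asymptotically indistinguishable from those of $0$, and its value at the origin is at least $c\Lambda^{-C'}\delta^\beta$. This proves the first lower bound.

For sequential designs, take $\delta=n^{-(2\alpha+2)/(2\beta+3)}$ and use the prior
$$f=a\sum_{j=1}^J\zeta_j\Psi_j+\Lambda^{-1}W_\xi,\qquad a=\Lambda^{-C'}\delta^{\beta+1/2}.$$
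Here $W_\xi$ is given by (10) with $h=2\pi/n$, and all coefficients are independent standard Gaussians. Gaussian tail bounds, a union bound, and a net of polynomial size show that, with probability tending to one,
$$|\xi_{Q\nu}|\le C\sqrt{\log(n+|\nu|)},\qquad \Big\|\nabla^l\sum\zeta_j\Psi_j\Big\|_\infty\le C\sqrt{J\log n}\,(\Lambda/\delta)^l$$
for all $Q,\nu$ and all $l\le\lceil\beta\rceil$. On this event $f\in\mathcal F(\alpha,\beta)$, if $C'=O(1)$ is large enough.

The rule that selects the lines cancels from Bayes' formula. The posterior is thus the Gaussian posterior for the realized lines. Writing $f_\eta$ for the function with coefficient vector $\eta$, the posterior variance of $f(0)$ is
$$\sup_{\eta\ne0}\frac{f_\eta(0)^2}{\|\eta\|_2^2+\sigma^{-2}\sum_iT_0f_\eta(z_i)^2}.$$
By (11) and (13), $aV=f_\eta$ with
$$\|\eta\|_2^2\le J+\Lambda^{O(1)}a^2\delta n^{2\alpha+2}\le CJ,$$
after increasing $C'$ if necessary. By (12), the posterior variance is always at least $ca^2J\ge c\Lambda^{-2C'}\delta^{2\beta}$. Every estimator therefore errs by at least $c\Lambda^{-C'}\delta^\beta$ with probability at least $1/2$. Removing the event $f\notin\mathcal F(\alpha,\beta)$ completes the proof. ∎

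**Remark 2.** We have not proved the lower bounds of Theorem 4 for $\mu\ne0$ or for $\sigma=0$. Theorem 3 has neither restriction.

## 5. Appendix

### Proof of Lemma 1

Fix integers
$$M=8(k+1),\qquad N_1\ge(4\beta+9)(3k+\beta+9),\qquad N=M+N_1+3.$$
Give the space of unoriented lines the distance $d$ induced by $d\theta^2+ds^2$. Near a given line, write $T^\pm$ for the ERT in the two orientations. Let $\mathcal P$ be the set of sample lines with $|s|\le2\delta$.

**Step 1: atoms.** An *atom* at a line $p=(\theta_0,s_0)\in\mathcal P$, of width $\lambda\le h$ and order $l$, is a function
$$\Phi\big((s_0+\lambda\zeta)\theta_0+t\theta_0^\perp\big)=\omega(t)\kappa(\zeta),$$
where $\omega\in C_c^\infty(r_1,r_2)$, $\kappa\in C_c^\infty(-3,3)$, and the moments of $\kappa$ of order less than $l$ vanish. Only finitely many profiles $\omega,\kappa$ will occur, so all atoms are supported in $\{r_1<|x|<r_2\}$.

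For any line $q$ and any weight $a$ with bounded derivatives,
$$\Big|\int_qa\Phi\Big|\le C\big(1+d(q,p)/\lambda\big)^{-l}.\tag{14}$$
To see this, let $\gamma\in[0,\pi/2]$ be the angle between $p$ and $q$. If $q$ meets the support, then $d(q,p)\le C(\gamma+\lambda)$, so (14) is trivial for $\gamma\le\lambda$. Otherwise parametrize $q$ by $\zeta$. The length element is $\lambda\,d\zeta/\sin\gamma$, and the $l$th derivative of $a\omega$ in $\zeta$ is $O((\lambda/\gamma)^l)$. Taylor's formula and the vanishing moments give (14).

Differentiating (1) produces integrals of the same kind. So the derivatives of order $j$ of $T^\pm\Phi$ satisfy (14) with an extra factor $\lambda^{-j}$.

Next, for $j<M$ choose a profile $\kappa_j$ of order $N$ that equals $\zeta^j$ on $[-2,2]$. On the line $q=p+\lambda u$ with $|u|\le1$, we have $\zeta=u_2-tu_1+O(\lambda)$. Hence
$$T^\pm\Phi(p+\lambda u)=\int e^{\pm\mu t}\omega(t)(u_2-tu_1)^j\,dt+O(\lambda)\quad\text{in }C^M(|u|\le1).\tag{15}$$
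For $\mu\ne0$ the functions $t^ie^{\pm\mu t}$, $i<M$, are linearly independent, so their integrals against $\omega$ can be prescribed. The main terms in (15), for a fixed finite family of profiles, therefore span all pairs of polynomials of degree less than $M$. For $\mu=0$ they span all pairs of equal polynomials. This is all we need, since then $T^+=T^-$.

**Step 2: clusters.** For $p\in\mathcal P$, let $\rho(p)$ be the smaller of $h$ and the distance from $p$ to its $M$th nearest other sample line. Let $R\ge12$ be a constant to be chosen.

Each of the $M+1$ open balls about $p$ of radii $R^{-j}\rho(p)$, $0\le j\le M$, contains between $1$ and $M$ lines of $\mathcal P$. Two consecutive balls thus contain the same lines:
$$\mathcal P\cap B(p,\lambda_p)=\mathcal P\cap B(p,R\lambda_p),\qquad R^{-M}\rho(p)\le\lambda_p\le h/R.$$
If two such sets meet, the one with the smaller radius is contained in the other, because $R\ge3$. The maximal sets, called *clusters*, therefore partition $\mathcal P$.

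Each cluster $c$ has at most $M$ elements, a centre $p_c$ and a radius $\lambda_c$. For distinct clusters,
$$d_{cc'}:=d(p_c,p_{c'})\ge R\max(\lambda_c,\lambda_{c'}).$$
The balls $B(p_{c'},\lambda_{c'})$ are disjoint, so comparison with an integral gives
$$\sum_{c'\ne c}\frac{\lambda_c\lambda_{c'}^2}{d_{cc'}^3}\le C\lambda_c\int_{d(q,p_c)\ge R\lambda_c/2}\frac{dq}{d(q,p_c)^3}\le\frac CR.\tag{16}$$

**Step 3: exact interpolation on $\mathcal P$.** Consider data $y=(y^+,y^-)$ on a cluster $c$, with $y^+=y^-$ if $\mu=0$. Let $\|y\|_c$ be the infimum of the $C^M(|u|\le1)$ norms of its extensions, in the coordinates $q=p_c+\lambda_cu$.

These data are interpolated by polynomials of degree less than $M$ with coefficients at most $C\|y\|_c$, however close the points are. This is the familiar bound of Kergin interpolation. To prove it, take an extension $G$ and one point $u^0$ of the cluster, and write
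$$G(u)=G(u^0)+(u-u^0)\cdot\int_0^1\nabla G\big(u^0+t(u-u^0)\big)\,dt.$$
Then interpolate the two components of the integral at the remaining points, by induction.

By (15), there is consequently a combination $\Phi_c$ of atoms at $p_c$, of width $\lambda_c$ and with coefficients at most $C\|y\|_c$, such that
$$\|y-T^\pm\Phi_c\|_c\le Ch\|y\|_c.$$
By (14) and its differentiated form, the combination chosen for another cluster $c'$ satisfies
$$\|T^\pm\Phi_{c'}\|_c\le C(\lambda_{c'}/d_{cc'})^{N-M}\|y\|_{c'}.$$

Let $s_c$ be the offset of $p_c$, and introduce the weights
$$w_c=\frac h{\lambda_c}\Big(1+\frac{(|s_c|-\delta)_+}h\Big)^{-N_1}.$$
They satisfy $w_{c'}/w_c\le(\lambda_c/\lambda_{c'})(2d_{cc'}/\lambda_{c'})^{N_1}$. Since $N-M-N_1=3$, inequality (16) gives
$$\max_c\frac{\|y-T^\pm\sum_{c'}\Phi_{c'}\|_c}{w_c}\le C\Big(h+\frac1R\Big)\max_c\frac{\|y\|_c}{w_c}.$$
Here $C$ does not depend on $R$. Fix $R$ so that the factor is at most $1/2$ for large $n$.

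The data $y=T^\pm f_1$ satisfy $\|y\|_c\le C\delta^{\beta+1}w_c$. Correcting the residual repeatedly and summing the geometric series yields $F_0=\sum_cF_c$ with $T_\mu F_0=T_\mu f_1$ on $\mathcal P$. Each $F_c$ is a combination of atoms of order $N$ at $p_c$, with coefficients at most $C\delta^{\beta+1}w_c$.

**Step 4: the good event.** On each sample line with $|s_i|<r_2$, choose a point $x_i$ with $|x_i|=r_2$ by a fixed rule. With probability at least $0.95$, all of the following hold.

1. $\sum_{p\in\mathcal P}(h/\rho(p))^{2k+2}\le Cn\delta$.
2. $(h/\rho(p))^{k+1}\le n^{1/8}$ for all $p\in\mathcal P$.
3. Every point of $\mathcal A$ lies within distance $h$ of at most $C\delta/h$ lines of $\mathcal P$.
4. Each $x_i$ is at distance more than $n^{-3}$ from every other sample line.

Indeed, given $p$, the probability that $\rho(p)\le uh$ is at most $(Cnu^2h^2)^M\le C'u^{2M}$ for $u<1$. Also $E|\mathcal P|\le Cn\delta$. So property 1 holds with probability at least $0.99$, by Markov's inequality with a large constant. Properties 2 and 4 fail with probability $O(1/n)$, by union bounds.

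The expected number of lines of $\mathcal P$ within $2h$ of a given point of $\mathcal A$ is at most $Cn\delta h\le C\delta/h$. Since $\delta/h$ is at least a positive power of $n$, Chernoff's bound on an $h$-net gives property 3 with probability tending to one.

**Step 5: the size of $F_0$.** In the coordinates of an atom,
$$D_1=h(s_0+\lambda\zeta)\partial_t-\frac h\lambda\,t\partial_\zeta,\qquad D_2=\frac h\delta\,t\partial_t+\frac h\lambda\,\frac{s_0+\lambda\zeta}\delta\,\partial_\zeta .$$
Recall that $|s_0|\le2\delta$. For $i+j\le k$ it follows that
$$D_1^iD_2^jF_c=\delta^{\beta+1}(h/\lambda_c)^{k+1}G_c,$$
where $G_c$ is a bounded combination of atoms of order at least $N-k\ge3$. Properties 2 and 3 now give $\sup|F_0|_*\le Cn^{1/8}\delta^{\beta+2}/h$.

We have $\|G_c\|_2^2\le C\lambda_c$. For $c'\ne c$, integrate first along lines parallel to $p_c$ and apply (14) to $G_{c'}$. This gives
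$$|\langle G_c,G_{c'}\rangle|\le C\lambda_c(\lambda_{c'}/d_{cc'})^3.$$
By (16), the absolute row sums of this Gram matrix are at most $Ch$. Schur's test and property 1 yield
$$\int|F_0|_*^2\,dx\le Ch\,\delta^{2\beta+2}\,n\delta\le C\delta^{2\beta+3}/h.$$

**Step 6: the remaining lines.** Let $q$ have $|s|>2\delta$, so that $T_\mu f_1(q)=0$. For every cluster, $(|s_c|-\delta)_++d(q,p_c)\ge\delta$. Hence (14), the definition of $w_c$ and property 2 give
$$|T_\mu F_0(q)|\le Cn^2(h/\delta)^{N_1}\le Cn^{-3k-\beta-7}.$$
This error is zero if $|s|\ge r_2$. On each other sample line outside $\mathcal P$, cancel it with a smooth bump of radius $n^{-3}$ centred at $x_i$. By property 4, this bump affects no other sample line. Together the bumps add at most
$$Cn^{3k+4}\,n^{-3k-\beta-7}\le\delta^{\beta+2}$$
to $|F_0|_*$. The corrected function is the required $F$. ∎

### Proof of Lemma 2

We first construct a function that equals $1$ on the flat lines and has vanishing local moments. Tile the plane by squares of side $H=\Lambda^{-2}$, and subdivide each into squares of side $\lambda=H/(8m+8)$. Within a large square, a line meets at most $2H/\lambda$ open small squares. So at least three quarters of them meet no flat line of the family. Let $b_0$ be the sum of standard nonnegative bumps in these free squares.

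On a large square $Q$, put $B=1-b_0P_Q$. Here $P_Q$ is the polynomial of degree less than $N$ that makes $B$ orthogonal on $Q$ to all such polynomials. Since $b_0\ge c$ on a fixed proportion of $Q$, the Remez inequality bounds the rescaled Gram matrix of this linear system from below. Thus $P_Q$ exists and is bounded by $C_N$. The function $B$ is smooth, equals $1$ on the flat lines, and satisfies $|\nabla^lB|\le C_{N,l}\lambda^{-l}$.

Choose a smooth $\omega\ge0$, supported in the interior of $\mathcal B$, with $T_0\omega\ge c$ on all flat lines that meet the unit disc. Let $\chi_1$ be a smooth function of the direction that equals $1$ for slopes in $[-1/2,1/2]$ and vanishes on lines that are not flat. Put
$$a=\chi_1\,T_0\Psi/T_0\omega,$$
extended by zero. Its derivatives of order $l$ are $O(\Lambda^l)$. Integration by parts along a line gives $(1-\chi_1)T_0\Psi=O(\Lambda^{-N})$.

Write $\ell(x,\xi)$ for the line through $x$ normal to $\xi$, and define a real function $G$ by
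$$\hat G(\xi)=\int e^{-ix\cdot\xi}\,a(\ell(x,\xi))\,\omega(x)B(x)\,dx .$$
The symbol $a(\ell(x,\xi))$ is homogeneous of degree zero in $\xi$. For $j\ne0$, the inverse Fourier transform of $e^{ij\arg\xi}$ is $i^{|j|}|j|e^{ij\arg z}/(2\pi|z|^2)$. Expanding the symbol in angular modes therefore gives
$$G(x)=\bar a(x)(\omega B)(x)+\mathrm{p.v.}\!\int\frac{\Omega(x-z,z/|z|)}{|z|^2}\,(\omega B)(x-z)\,dz.$$
Here $\Omega$ has mean zero in its second argument, and the derivatives of order $l$ of $\bar a$ and $\Omega$ are $O(\Lambda^{l+3})$.

Differentiate in $x$, and use the zero mean on $|z|\le\lambda$. Since $\Lambda\le1/\lambda$,
$$|\nabla^lG|\le C\Lambda^3\lambda^{-l}\log(1/\lambda)\le C\Lambda^{2l+4}(m+1)^l.\tag{17}$$
At a fixed positive distance from $\operatorname{supp}\omega$ the kernel is smooth. There, Taylor's formula on each large square and the vanishing moments of $B$ give
$$|G(x)|\le C_N\Lambda^{N+3}H^N(1+|x|)^{-2}=C_N\Lambda^{3-N}(1+|x|)^{-2}.\tag{18}$$

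In particular, $G$ is integrable on lines. Its Fourier transform is bounded, rapidly decreasing, and continuous away from the origin. The projection-slice theorem therefore applies, as one sees by inserting a Gaussian factor along the line and passing to the limit. It gives
$$T_0G=a\,T_0(\omega B).$$
On the flat lines of the family, $T_0(\omega B)=T_0\omega$. On the other lines of the family, $a=0=\chi_1$. Thus $T_0G=\chi_1T_0\Psi$ on the whole family.

Finally, let $F$ be $G$ multiplied by a fixed cutoff that is supported in $\mathcal B$ and equals $1$ near $\operatorname{supp}\omega$. By (18), this changes each line integral by $O(\Lambda^{3-N})$. The derivative bounds follow from (17). ∎
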